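# Hausdorff moment problem: Sharp error and optimal orders of fractional moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recovery of a cumulative distribution function (cdf) on $[0,1]$ from finitely many exact moments of prescribed positive orders is considered. Under an explicit condition on the orders, the minimax $L_1$-error is shown to be asymptotic to $\pi/2$ times Newman's index, and a linear inversion formula attaining it is constructed. This gives the sharp asymptotic constant in the Müntz–Jackson theorem for the Lipschitz class and such orders. The smallest error over all choices of $n$ positive orders is asymptotic to $\gamma/n$, where $\gamma$ is given by a variational formula and $0.653<\gamma<0.658$. The first $n$ integer moments give $\pi/4=0.785\ldots$ instead. Asymptotically optimal orders, divided by $n$, concentrate on a fixed sequence decreasing to zero.

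*Keywords:* Hausdorff moment problem; Fractional moments; $L_1$-rate of approximation; Müntz–Jackson theorem; Optimal recovery

## 1. Introduction

Let $F$ be an unknown cdf on $[0,1]$, and suppose that its moments $\int t^{\lambda}\,dF(t)$ are given for $\lambda$ in a set $\Lambda$ of $n$ positive numbers. These data do not determine $F$ in general, and two questions arise:

(a) How accurately can $F$ be recovered, in the worst case?

(b) Which $n$ orders should be used, and how much better are they than $1,\ldots,n$?

Mnatsakanov (2008) studied a linear inversion formula based on integer moments and obtained uniform and $L_1$-errors of order $1/n$ for smooth $F$. Further rates for this formula are due to Mijoule et al. (2016) and Dolera and Favaro (2020). In his Corollary 1(ii) and Remark 2, Mnatsakanov also proposed the orders $a,2a,\ldots,na$, in particular with $a=m/n$ when no order above $m$ is available. He did not examine the effect of $a$ on the error. Novi Inverardi et al. (2003) tuned the orders to a given density, and reported an example where three fractional moments do about as well as twelve integer ones. We consider orders chosen before $F$ is known.

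Question (a) is dual to the approximation of Lipschitz functions by linear combinations of $1$ and $t^\lambda$, $\lambda\in\Lambda$. Newman (1974) proved that the error in that problem lies between two absolute multiples of

$$\varepsilon^*(\Lambda)=\max_{\operatorname{Re}z=1}\left|\frac{B(z)}{z}\right|,\qquad B(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z+\lambda}. \tag{1}$$

His upper constant 368 was lowered to 66 by Odogwu (1989). See also Ganelius and Newman (1976) and Lorentz et al. (1996, Ch. 11). For $\Lambda=\{1,\ldots,n\}$ the error is asymptotic to $\pi/(4n)$ (Nikolskii, 1946). The integers already give the best possible rate, so (b) is a question about constants, which Newman's theorem cannot decide. We know of no sharp constant for general orders.

The purpose of this article is to answer (a) asymptotically, for orders satisfying condition (5) below, and to answer (b) asymptotically among all sets of positive orders. In the worst case, the best $n$ fractional moments turn out to be worth about $1.2n$ consecutive integer moments.

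Section 2 contains the notation and the inversion formula. In Section 3 we find the sharp error (Theorem 1) and apply it to Mnatsakanov's two choices of orders (Corollary 1). The optimal orders are treated in Section 4 (Theorem 2). Two examples in Section 5 give the numerical bounds for $\gamma$.

## 2. Notation and assumptions

All cdfs are those of probability measures on $[0,1]$, and $\|\cdot\|_{L_1}$ is the norm of $L_1[0,1]$. On $[0,T]$ all errors are multiplied by $T$. Norms on the real line are written $\|\cdot\|_1$ and $\|\cdot\|_2$. Put

$$\mu_F(z)=\int_{(0,1]}t^z\,dF(t),\qquad \operatorname{Re}z\ge0 .$$

For a finite set $\Lambda\subset(0,\infty)$, let $\Pi_\Lambda$ be the span of $1$ and $t^\lambda$, $\lambda\in\Lambda$. Define

$$R(\Lambda)=\inf_{\mathcal A}\sup_F\big\|\mathcal A(\mu_F|_\Lambda)-F\big\|_{L_1},\qquad E(\Lambda)=\sup_g\inf_{p\in\Pi_\Lambda}\max_{[0,1]}|g-p|,$$

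where $\mathcal A$ runs over all maps from $\mathbb R^\Lambda$ to $L_1[0,1]$, and $g$ over all functions with Lipschitz constant at most 1. Also let

$$D(\Lambda)=\tfrac12\sup\{\|F-G\|_{L_1}:\ \mu_F=\mu_G\text{ on }\Lambda\}.$$

Then

$$D(\Lambda)\le R(\Lambda)\le 2D(\Lambda),\qquad D(\Lambda)\le E(\Lambda). \tag{2}$$

The first two inequalities are immediate. For the last, take $g'=\operatorname{sgn}(G-F)$ and note that $\|F-G\|_{L_1}=\int(g-p)\,d(F-G)$ for every $p\in\Pi_\Lambda$.

We work with a real-variable form of the index (1):

$$\theta(\omega)=\sum_{\lambda\in\Lambda}\frac{2\lambda}{\lambda^2+\omega^2},\qquad \varepsilon(\Lambda)=\max_{\omega\ge1}\frac{e^{-\theta(\omega)}}{\omega}. \tag{3}$$

The function $\theta$ decreases on $[0,\infty)$. If $\Lambda$ has $n$ elements, then $\theta(n)\le1$, so

$$\varepsilon(\Lambda)\ge 1/(en). \tag{4}$$

For a sequence of finite sets $\Lambda_n$ we write $\theta_n$ and $\varepsilon_n$. Theorem 1 assumes that

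$$e^{-\theta_n(1)}=o(\varepsilon_n),\qquad n\to\infty. \tag{5}$$

Thus the value at $\omega=1$ in (3) must be negligible compared with the maximum.

The inversion formula has two steps. First, $\mu_F$ is interpolated on $\Lambda$ by the rational function

$$\hat\mu(z)=(z+1)B(z)\sum_{\lambda\in\Lambda}\frac{\mu_F(\lambda)}{(\lambda+1)B'(\lambda)(z-\lambda)},$$

which is bounded for $\operatorname{Re}z\ge0$. Next, let

$$\Phi(u)=\frac12+\frac12\int_0^1\cot\frac{\pi\xi}{2}\,\sin(u\xi)\,d\xi .$$

This is the classical best $L_1$-approximation of exponential type 1 to the unit step. It satisfies

$$\|\Phi-1_{[0,\infty)}\|_1=\frac\pi2,\qquad \|\Phi^{(k)}\|_1\le C_0:=\|\Phi'\|_1<\infty,\quad k\ge1. \tag{6}$$

For the equality and the finiteness of $C_0$ see Vaaler (1985, Section 2), where the function appears as $2\Phi(\pi x)-1$. The inequality is Bernstein's. For $\sigma>0$ define

$$F_{\Lambda,\sigma}(x)=\Phi(\sigma x)+\sum_{k=1}^\infty\frac{(-\sigma)^k}{k!}\,\Phi^{(k)}(\sigma x)\,\hat\mu(k),\qquad 0\le x\le1. \tag{7}$$

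This has the form $\int p_x(t)\,dF(t)$ with $p_x\in\Pi_\Lambda$. A Lipschitz function $g(t)=g(1)-\int_0^1g'(x)1_{\{x\ge t\}}\,dx$ can be approximated by $g(1)-\int_0^1g'(x)p_x(t)\,dx\in\Pi_\Lambda$. Taking $F$ degenerate at $t$, we see that

$$\max\{R(\Lambda),E(\Lambda)\}\le\sup_F\|F_{\Lambda,\sigma}-F\|_{L_1}. \tag{8}$$

The function (7) need not be a cdf. Truncating it to values in $[0,1]$ and taking the increasing rearrangement gives a cdf without increasing the error.

## 3. Asymptotic behaviour of $R(\Lambda)$

We begin with three lemmas. The idea of smoothing first and then replacing each integer power by an element of $\Pi_\Lambda$ goes back to von Golitschek (1970), and Lemma 1 is a standard estimate for rational interpolation (Walsh, 1935). To keep the sharp constant, we sum the replacement errors by a contour integral of Lindelöf's type, which preserves their cancellation.

**Lemma 1.** *If $c=\operatorname{Re}z\ge1$, then*

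$$|\hat\mu(z)-\mu_F(z)|\le|z|\,|B(z)|,\qquad |B(z)|\le e^{-c\,\theta(|z|)}.$$

**Proof of Lemma 1.** We may assume $z\notin\Lambda$. Apply the residue theorem in the right half-plane to $\mu_F(w)/\{(w+1)B(w)(w-z)\}$, which is $O(|w|^{-2})$ at infinity. Since $|\mu_F|\le1$, and $|B|=1$ on the imaginary axis, the Cauchy–Schwarz inequality gives

$$\left|\frac{\mu_F(z)-\hat\mu(z)}{(z+1)B(z)}\right|\le\frac1{2\pi}\int_{\mathbb R}\frac{dy}{|1+iy|\,|z-iy|}\le\frac12 .$$

This proves the first inequality. The second follows from

$$-\log|B(z)|=\sum_{\lambda\in\Lambda}\operatorname{artanh}\frac{2c\lambda}{\lambda^2+|z|^2}. \tag{9}$$

□

**Lemma 2.** *Let $H$ be entire, with $H(0)=0$ and $|H^{(k)}|\le1$ on $\mathbb R$ for all $k\ge1$. There is a function $\tilde H$, analytic in $\operatorname{Re}z>1$ except for at most simple poles at $k=2,3,\ldots$ with residues $-H^{(k)}(0)/k!$, such that for $z=c+iy$ with $c\ge3/2$,*

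$$|\tilde H(z)|\le6e^AA^{-c}\quad\text{for all }A>0,\text{ if }\operatorname{dist}(z,\mathbb Z)\ge1/4, \tag{10}$$

$$|\tilde H(z)|\le7|z|\,|y|^{-c}\quad\text{if }|y|\ge1. \tag{11}$$

**Proof of Lemma 2.** Put

$$\tilde H(z)=\int_A^\infty H(u)u^{-z-1}\,du+\sum_{k\ge1}\frac{H^{(k)}(0)}{k!}\,\frac{A^{k-z}}{k-z}.$$

The derivative with respect to $A$ vanishes, so $\tilde H$ does not depend on $A$. Since $|H(u)|\le|u|$, the integral is at most $2A^{1-c}$ in modulus. This gives (10) and the statement about the poles.

For $\operatorname{Re}z<0$ the series equals $\int_0^AH(u)u^{-z-1}du$. Expanding $H$ about $A$ and evaluating the beta integrals, we find that it also equals

$$-\sum_{k\ge0}\frac{H^{(k)}(A)\,A^{k-z}}{z(z-1)\cdots(z-k)}.$$

By analytic continuation the two series agree for all non-integer $z$. Take $A=|y|\ge1$. The term $k=0$ is at most $A^{-c}$ in modulus, and the term $k\ge1$ is at most $A^{-c-1}\prod_{j=0}^k(A/|z-j|)$. Each factor of this product is at most 1, and at most $1/2$ when $j\ge c+2A$. Hence

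$$|\tilde H(z)|\le2A^{1-c}+A^{-c}+(c+2A+1)A^{-c-1}\le7|z|A^{-c}.\qquad\square$$

The next lemma does not require (5).

**Lemma 3.** *For every $\delta>0$ there is $K\ge1$ such that, for every finite $\Lambda\subset(0,\infty)$,*

$$D(\Lambda)\ge\Big(\frac\pi2-\delta\Big)\max_{\omega\ge K}\frac{e^{-\theta(\omega)}}{\omega}.$$

**Proof of Lemma 3.** Let the maximum be attained at $\omega_0\ge K$, and put $s_0=\theta(\omega_0)$. We construct two cdfs whose difference, in the variable $s=-\log x$, is close to a square wave of frequency $\omega_0$ located near $s_0$.

Maximality gives $-\theta'(\omega_0)\le1/\omega_0$, that is,

$$\sum_{\lambda\in\Lambda}\frac{2\lambda}{(\lambda^2+\omega_0^2)^2}\le\frac1{2\omega_0^2}. \tag{12}$$

Consequently, for $\xi\ge\omega_0$ and real $\omega\ne0$,

$$|\theta(\omega)-\theta(\xi)|=\sum_{\lambda\in\Lambda}\frac{2\lambda\,|\omega^2-\xi^2|}{(\lambda^2+\omega^2)(\lambda^2+\xi^2)}\le\frac{|\omega^2-\xi^2|}{2\min(\omega^2,\omega_0^2)}. \tag{13}$$

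Fix $\eta\in(0,1)$ and a smooth probability density $\chi$ supported in $[0,\eta]$, and let $\tilde\chi(z)=\int\chi(s)e^{-zs}ds$. For a positive integer $k$, put $\xi=k\omega_0$ and

$$U_k(z)=\frac{B(z)}{B(i\xi)}\Big(\frac z{i\xi}\Big)^2e^{-(z-i\xi)(s_0-\theta(\xi))}\,\tilde\chi(z-i\xi).$$

Since $s_0\ge\theta(\xi)$, the function $U_k/B$ is the Laplace transform of a smooth function with compact support in $[0,\infty)$. Each factor $1-2\lambda/(z+\lambda)$ of $B$ is the Laplace transform of a finite signed measure on $[0,\infty)$. So $U_k$ is the Laplace transform of a smooth function $u_k$ which vanishes on $(-\infty,0]$, with $u_k$ and $u_k'$ integrable. Moreover, $U_k=0$ on $\Lambda$.

The logarithmic derivative of $\omega\mapsto B(i\omega)$ is $-i\theta(\omega)$. Therefore $U_k(i\xi+iv)=e^{-ivs_0}M(v)\tilde\chi(iv)$, where

$$M(v)=\Big(1+\frac v\xi\Big)^2\exp\Big\{-i\int_0^v[\theta(\xi+y)-\theta(\xi)]\,dy\Big\}.$$

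In other words, $u_k(s)=e^{i\xi s}(\chi+r_k)(s-s_0)$, where $r_k$ has Fourier transform $(M(v)-1)\tilde\chi(iv)$. We have $M(0)=1$, and (13) gives

$$|M'(v)|\le\frac{2|\xi+v|}{\xi^2}+\max\Big\{1,\frac{(\xi+v)^2}{\omega_0^2}\Big\}\frac{|v|\,|2\xi+v|}{2\xi^2}\le\frac{3k(1+|v|)^4}{\omega_0}.$$

Now $\tilde\chi(iv)$ is a Schwartz function of $v$, and $\|r\|_1\le\|\hat r\|_2+\|(\hat r)'\|_2$ for a function $r$ with Fourier transform $\hat r$. It follows that

$$\|r_k\|_1+\|r_k'\|_1\le C/\omega_0, \tag{14}$$

where $C$ depends only on $k$ and $\chi$.

Let $p(u)=\operatorname{Re}\sum_{k=1}^Na_ke^{iku}$ be a Fejér mean of $\operatorname{sgn}\sin u$, with $N$ so large that the mean value of $|p|$ exceeds $1-\eta$. The variation of $p$ over a period is at most 4, so the mean value of $|p'|$ is at most $2/\pi$. Put

$$W(s)=\operatorname{Re}\sum_{k=1}^Na_ke^{-ik\omega_0s_0}u_k(s).$$

By (14), $W(s_0+s)=\chi(s)p(\omega_0s)+r(s)$ with $\|r\|_1=O(1/\omega_0)$ and $\|r'\|_1=O(1)$. Hence, as $K\to\infty$ and uniformly in $\Lambda$,

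$$\int_0^\infty|W(s)|e^{-s}ds\ge e^{-s_0-\eta}(1-\eta-o(1)),\qquad V:=\|W'\|_1\le\Big(\frac2\pi+o(1)\Big)\omega_0 .$$

Also $\int_0^\infty W'(s)e^{-\lambda s}ds=0$ for $\lambda\in\Lambda\cup\{0\}$. So the positive and negative parts of $2W'/V$ are probability densities on $[0,\infty)$. Their images under $s\mapsto e^{-s}$ have cdfs $F$ and $G$ with $\mu_F=\mu_G$ on $\Lambda$, and $|F-G|(e^{-s})=2|W(s)|/V$. Thus

$$D(\Lambda)\ge\frac1V\int_0^\infty|W(s)|e^{-s}ds\ge\Big(\frac\pi2e^{-\eta}(1-\eta)-o(1)\Big)\frac{e^{-s_0}}{\omega_0}.$$

It remains to take $\eta$ small and then $K$ large. □

**Theorem 1.** *Let $\Lambda_n$ be finite subsets of $(0,\infty)$ satisfying* (5).

(i) *If $0<q<1$ is fixed and $\sigma_n=q/\varepsilon_n$, then*

$$\sup_F\|F_{\Lambda_n,\sigma_n}-F\|_{L_1}\le\Big(\frac\pi{2q}+o(1)\Big)\varepsilon_n .$$

(ii) *We have $\varepsilon_n\to0$ and*

$$R(\Lambda_n)\sim E(\Lambda_n)\sim\frac\pi2\,\varepsilon_n\sim\frac\pi2\,\varepsilon^*(\Lambda_n).$$

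*In particular,* (7) *is asymptotically minimax if $q$ tends to 1 sufficiently slowly.*

**Proof of Theorem 1.** We first show that (5) implies

$$e^{-\theta_n(K)}=o(\varepsilon_n)\quad\text{for every fixed }K\ge1. \tag{15}$$

Termwise comparison gives $\theta_n(1)-\theta_n(K)\le2K^2\{\theta_n(K)-\theta_n(2K)\}$. The function $g_n=\theta_n+\log\varepsilon_n$ satisfies $g_n(2K)\ge-\log2K$ by (3). Hence

$$g_n(1)\le(1+2K^2)\,g_n(K)+2K^2\log2K .$$

Since $g_n(1)\to\infty$, (15) follows. As $\theta_n$ is decreasing, the maximizers $\omega_n$ in (3) tend to infinity, and $\varepsilon_n\le1/\omega_n\to0$.

(i) Write $\sigma=\sigma_n$, $\Delta=\hat\mu-\mu_F$ and $F_\sigma(x)=\int\Phi(\sigma(x-t))\,dF(t)$. By (6),

$$\|F_\sigma-F\|_{L_1}\le\pi/(2\sigma). \tag{16}$$

Taylor's formula shows that $F_\sigma$ is given by (7) with $\mu_F$ in place of $\hat\mu$. Let $v=\operatorname{sgn}(F_{\Lambda_n,\sigma}-F_\sigma)$ and

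$$H(u)=\frac\sigma{C_0}\int_0^1v(x)\{\Phi(\sigma x-u)-\Phi(\sigma x)\}\,dx .$$

By (6), $H$ satisfies the assumptions of Lemma 2, and

$$\frac\sigma{C_0}\|F_{\Lambda_n,\sigma}-F_\sigma\|_{L_1}=\sum_{k\ge1}\frac{H^{(k)}(0)}{k!}\,\sigma^k\Delta(k). \tag{17}$$

Choose $\beta\in(0,1/4]$ with $q\sqrt{1+\beta^2}<1$, and let $\Gamma$ be the contour $z=c+iy$, $c=3/2+\beta|y|$. Apply the residue theorem to $\tilde H(z)\sigma^z\Delta(z)$ in the triangle bounded by $\Gamma$ and the line $c=N+1/2$. By (10) with $A=2\sigma$, and since $|\Delta(z)|\le|z|$, the vertical side contributes $O(N^22^{-N})$ for fixed $n$. Letting $N\to\infty$ and using Lemma 1, we bound (17) by

$$\frac{qe^{-\theta_n(1)}}{\varepsilon_n}+\frac1{2\pi}\int_\Gamma Q(z)\,|z|\Big(\frac{qe^{-\theta_n(|z|)}}{\varepsilon_n}\Big)^c|dz|. \tag{18}$$

Here $Q(z)=6e$ for $|y|<1$, and $Q(z)=7|z||y|^{-c}$ for $|y|\ge1$.

The expression (18) does not depend on $F$. Its first term tends to zero by (5), and its integrand tends to zero pointwise by (15). By (3) the integrand is at most $Q(z)|z|(q|z|)^c$. This majorant is bounded for $|y|<1$ and equals $7|z|^2(q|z|/|y|)^c$ otherwise. It decays exponentially along $\Gamma$, because $q|z|/|y|\to q\sqrt{1+\beta^2}<1$. By dominated convergence (18) tends to zero, and (i) follows from (16) and (17).

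(ii) Part (i) and (8) give the upper bounds for $R$ and $E$, since $q<1$ is arbitrary. Lemma 3 and (2) give the lower bounds, since $\omega_n\to\infty$.

Finally, $\varepsilon^*(\Lambda_n)\le\varepsilon_n$ by Lemma 1. For the converse take $z$ with $\operatorname{Re}z=1$ and $|z|=\omega_n\ge2$, and put $t_\lambda=2\lambda/(\lambda^2+\omega_n^2)\le1/2$. Inequality (12) holds with $\omega_0=\omega_n$, so by (9),

$$-\log|B(z)|-\theta_n(\omega_n)\le\sum_\lambda t_\lambda^3\le4\sum_\lambda\frac{2\lambda}{(\lambda^2+\omega_n^2)^2}\le\frac2{\omega_n^2}\to0 .\qquad\square$$

**Corollary 1.** (i) *If $\Lambda_n=\{a,2a,\ldots,na\}$ with fixed $0<a<2$, then*

$$nR(\Lambda_n)\to\frac\pi{\sqrt{8a}}\Big(1-\frac a2\Big)^{1/a-1/2}.$$

*On $(0,2)$ this limit is smallest at the root $a=1.5936\ldots$ of $1-a/2=e^{-a}$, where it equals $0.718\ldots$.*

(ii) *If $\Lambda_n\subset(0,m]$ with $m$ fixed, and $S_n=\sum_{\lambda\in\Lambda_n}\lambda\to\infty$, then $R(\Lambda_n)\sim\pi/(4\sqrt{eS_n})$. In particular,*

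$$R\big(\{m/n,2m/n,\ldots,m\}\big)\sim\frac\pi{\sqrt{8emn}}.$$

**Proof of Corollary 1.** (i) The function $\lambda\mapsto2\lambda/(\lambda^2+\omega^2)$ has variation $2/\omega$ on $[0,\infty)$. Comparing the sum with an integral gives

$$\Big|\theta_n(\omega)-\frac1a\log\Big(1+\frac{a^2n^2}{\omega^2}\Big)\Big|\le\frac2\omega. \tag{19}$$

Hence $e^{-\theta_n(1)}=O(n^{-2/a})$, and (5) follows from (4). Since $\omega_n\to\infty$, the substitution $u=a^2n^2/\omega^2$ yields $an\varepsilon_n\to\max_{u>0}u^{1/2}(1+u)^{-1/a}$. The maximum is attained at $u=a/(2-a)$, which gives the stated limit. Its logarithmic derivative in $a$ is $-a^{-2}\{a+\log(1-a/2)\}$, and this changes sign once, from negative to positive.

(ii) We have $2S_n/(m^2+\omega^2)\le\theta_n(\omega)\le2S_n/\omega^2$. The function $\omega^{-1}e^{-2S_n/\omega^2}$ has maximum $(4eS_n)^{-1/2}$, attained at $\omega=2\sqrt{S_n}$. So $\varepsilon_n\ge(4eS_n)^{-1/2}$ for large $n$, and (5) holds. Also $\varepsilon_n\le(1+m^2/\omega_n^2)^{1/2}(4eS_n)^{-1/2}$, and $\omega_n\to\infty$. □

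**Remark 1.** Let $X$ have cdf $F$. The approximant of Mnatsakanov (2008, Remark 2), based on the orders $jm/n$, is the cdf of $(Y/n)^{n/m}$, where $Y$ given $X$ is binomial with parameters $n$ and $X^{m/n}$. For fixed $m$ and given $X>0$, the variable $n-Y$ converges in law to a Poisson variable $Z$ with mean $m\log(1/X)$. So for continuous $F$ this approximant converges to the discrete law of $e^{-Z/m}$, and not to $F$. By Theorem 1 and Corollary 1(ii), formula (7) recovers every $F$ from the same data with error $O(n^{-1/2})$.

**Remark 2.** Condition (5) cannot be replaced by $\varepsilon_n\to0$. Fix $s>0$ and let $\Lambda$ consist of the integers in $(L,Le^{s/2}]$. As $L\to\infty$, we have $\varepsilon(\Lambda)\to e^{-s}$ and $|B(z)|\to e^{-s\operatorname{Re}z}$. If $\mu_F=\mu_G$ on $\Lambda$, then $|\mu_F-\mu_G|\le2|B|$ in the right half-plane. By the Paley–Wiener theorem, weak limits of such pairs agree on $(e^{-s},1]$. Hence $\limsup R(\Lambda)\le e^{-s}$ by (2). Letting $s\to\infty$ slowly gives a sequence with $\varepsilon_n\to0$ and $\limsup R(\Lambda_n)/\varepsilon_n\le1$. We do not determine the constant when (5) fails.

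## 4. Optimal orders

Call a real vector $y=(y_1,\ldots,y_N)$ *alternating* if $y_1>-y_2>y_3>\cdots>(-1)^{N-1}y_N>0$. Define

$$c_i(y)=y_i\prod_{j\ne i}\frac{y_i+y_j}{y_i-y_j},\qquad\kappa=\sup_y\sum_{i=1}^Nc_i(y)\log\frac1{|y_i|},\qquad\gamma=\frac\pi2\kappa, \tag{20}$$

where the supremum is over alternating vectors of all lengths.

The number $\kappa$ is the value of a linear program. For a finite positive measure $\rho$ with bounded support in $(0,\infty)$ put

$$h_\rho(\lambda)=\int\frac{2\lambda}{\lambda^2+w^2}\,d\rho(w),\qquad J(\rho)=\int\log\frac1w\,d\rho(w).$$

Let $\mathcal M$ be the set of such measures on $(0,1]$ with $h_\rho\le1$ on $(0,\infty)$.

**Lemma 4.** *The functional $J$ attains its maximum on $\mathcal M$, and this maximum is $\kappa\in(0,1]$.*

**Proof of Lemma 4.** For $\rho\in\mathcal M$ we have $\rho((0,t])\le th_\rho(t)\le t$. So $\mathcal M$ is weakly compact, and $J(\rho)=\int_0^1\rho((0,t])\,dt/t$ is continuous on it and at most 1. Let $\rho^*$ be a maximizer. Clearly $J(\rho^*)>0$.

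If $y$ is alternating, then all $c_i=c_i(y)$ are positive, and

$$\Psi_y(\zeta):=\prod_{i=1}^N\frac{\zeta+y_i}{\zeta-y_i}=1+\sum_{i=1}^N\frac{2c_i}{\zeta-y_i}.$$

Let $\rho_y$ have mass $c_i$ at $|y_i|$. Then $h_{\rho_y}(\lambda)=\operatorname{Im}\Psi_y(-i\lambda)\le1$, because $|\Psi_y|=1$ on the imaginary axis. Discarding the atoms beyond 1 does not decrease $J$. Hence $\kappa\le J(\rho^*)$.

For the converse, note that the image of $\rho^*$ under $w\mapsto\lceil Lw\rceil/L$, $L\in\mathbb N$, lies in $\mathcal M$, and its $J$-value tends to $J(\rho^*)$ as $L\to\infty$. So it suffices to prove $J(\rho)\le\kappa$ for $\rho\in\mathcal M$ consisting of $N\ge1$ atoms.

For such $\rho$, the function $h=h_\rho$ is odd and rational of degree $2N$, and $\operatorname{Re}h(z)$ has the sign of $\operatorname{Re}z$. Thus the $2N$ zeros of $1-h$ lie in the right half-plane. The real ones have even multiplicity, since $h\le1$ on $(0,\infty)$. Write the zeros as $a_k\pm ib_k$, $k=1,\ldots,N$. For $\lambda>0$,

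$$\frac{1-h(\lambda)}{1+h(\lambda)}=\prod_k\frac{(\lambda-a_k)^2+b_k^2}{(\lambda+a_k)^2+b_k^2}\ge b(\lambda)^2,\qquad b(\lambda):=\prod_k\frac{\lambda-a_k}{\lambda+a_k}.$$

Hence $h\le\bar h:=(1-b^2)/(1+b^2)$, and both functions are asymptotic to $2\sum a_k/\lambda$ at infinity. (Functions of this form were used by Newman (1964) to approximate $|x|$.)

The odd function $\phi(\zeta)=\sum_k\arctan(a_k/\zeta)$ decreases from $N\pi/2$ to 0 on $(0,\infty)$. Define an alternating vector $y$ by $\phi(|y_j|)=(2j-1)\pi/4$. Then $\tan(\pi/4+\phi)$ is rational of degree at most $N$. It has poles at the $y_j$, zeros at the $-y_j$, and the value 1 at infinity, so it equals $\Psi_y$. The rational function $e^{2i\phi(\zeta)}$ takes the value $b(\lambda)$ at $\zeta=-i\lambda$. Therefore

$$h_{\rho_y}(\lambda)=\operatorname{Im}\frac{b(\lambda)+i}{1+ib(\lambda)}=\bar h(\lambda).$$

The behaviour at infinity shows that $\rho_y$ and $\rho$ have equal mass. Since $\int_0^L2\lambda(\lambda^2+w^2)^{-1}d\lambda=2\log(L/w)+o(1)$, we obtain

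$$2\{J(\rho_y)-J(\rho)\}=\int_0^\infty(\bar h-h)\,d\lambda\ge0 .$$

Thus $J(\rho)\le J(\rho_y)\le\kappa$. □

**Theorem 2.** (i) *With the infima taken over all sets $\Lambda$ of $n$ positive numbers,*

$$\lim_{n\to\infty}n\inf_\Lambda R(\Lambda)=\lim_{n\to\infty}n\inf_\Lambda E(\Lambda)=\gamma .$$

(ii) *There is a sequence $\ell_1>\ell_2>\cdots$ tending to 0 with the following property. Suppose that $\Lambda_n$ has $n$ elements and $nR(\Lambda_n)\to\gamma$. Then the empirical distributions $P_n$ of the numbers $\lambda/n$, $\lambda\in\Lambda_n$, are tight. Each of their weak limit points is concentrated on $\{\ell_1,\ell_2,\ldots\}$ and has infinitely many atoms.*

**Proof of Theorem 2.** *Lower bound in* (i). Let $\Lambda_n$ have $n$ elements, and define $P_n$ as in (ii). Suppose that $\tau>0$ and that $\limsup nD(\Lambda_n)\le\pi\tau/2$ along a subsequence. Passing to a further subsequence, assume that $P_n\to P$ weakly on the compact space $[0,\infty]$.

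For fixed $w>0$, Lemma 3 with $\omega=nw/\tau$ gives $\liminf\theta_n(nw/\tau)\ge\log(1/w)$. This means that

$$\tau\int_{(0,\infty)}\frac{2\tau\ell}{\tau^2\ell^2+w^2}\,dP(\ell)\ge\log\frac1w,\qquad w>0, \tag{21}$$

since the integrand is continuous on $[0,\infty]$ and vanishes at both ends. Integrating against the maximizer $\rho^*$ of Lemma 4, we get

$$\tau\ge\tau\int_{(0,\infty)}h_{\rho^*}(\tau\ell)\,dP(\ell)\ge\kappa. \tag{22}$$

Thus $\liminf nD(\Lambda_n)\ge\gamma$ for every sequence, and (2) gives the lower bounds.

*Upper bound in* (i). Fix $\tau\in(\kappa,2)$ and $\delta\in(0,1)$ with $\tau_1:=\tau(1-\delta)>\kappa$, and put $\eta=(\tau\delta/e)^2$. We claim that there is a probability measure $\nu$ on $(0,\infty)$ with

$$\tau_1\int\frac{2\lambda}{\lambda^2+w^2}\,d\nu(\lambda)>\log\frac1w,\qquad\eta\le w\le1. \tag{23}$$

Otherwise the convex set of all left-hand sides is disjoint from the open convex set $\{g\in C[\eta,1]:g(w)>\log(1/w)\text{ for all }w\}$. The Hahn–Banach theorem then gives a nonzero separating measure $\rho$ on $[\eta,1]$. It is necessarily positive, and $\tau_1h_\rho(\lambda)\le J(\rho)$ for all $\lambda>0$. After normalizing so that $\sup h_\rho=1$, we get $J(\rho)\ge\tau_1>\kappa$, contrary to Lemma 4.

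Let $\Lambda_n$ consist of $1,2,\ldots,\lceil\delta n\rceil$ and of $n-\lceil\delta n\rceil$ further distinct orders $\lambda$, chosen so that the empirical distribution of the corresponding numbers $\tau\lambda/n$ tends to $\nu$. For large $n$ we have $e^{-\theta_n(\omega)}/\omega\le\tau/n$ in each of the following ranges.

- For $1\le\omega\le\eta n/\tau$, apply (19) to the consecutive integers. It gives $e^{-\theta_n(\omega)}\le e^2\omega^2/(\delta n)^2$, which suffices by the choice of $\eta$.
- For $\omega=nw/\tau$ with $\eta\le w\le1$, the contribution of the other orders to $\theta_n(\omega)$ converges uniformly to the left side of (23). So $e^{-\theta_n(\omega)}\le w$.
- For $\omega\ge n/\tau$ the inequality is trivial.

Hence $\varepsilon_n\le\tau/n$. Also $e^{-\theta_n(1)}=O(n^{-2})$, so (5) holds by (4). By Theorem 1, both $nR(\Lambda_n)$ and $nE(\Lambda_n)$ have upper limit at most $\pi\tau/2$. Now let $\tau\downarrow\kappa$.

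(ii) The function $h_{\rho^*}$ is real-analytic on $(0,\infty)$ and tends to zero at infinity. So the set $\mathcal Z=\{\ell>0:h_{\rho^*}(\kappa\ell)=1\}$ is bounded and has no positive accumulation point.

If $nR(\Lambda_n)\to\gamma$, then (21) and (22) hold with $\tau=\kappa$ for every limit point $P$ of $P_n$ on $[0,\infty]$. Equality in (22) forces $P(\mathcal Z)=1$, which also proves tightness. If $P$ had finitely many atoms, the left side of (21) would stay bounded as $w\to0$. So $P$ has infinitely many atoms. Such sequences $\Lambda_n$ exist by (i). Hence $\mathcal Z$ is infinite and can be listed as $\ell_1>\ell_2>\cdots\to0$. □

## 5. Examples

**Example 1.** Take $y=e^{-3/4}\big(1,-\frac17,\frac1{35},-\frac1{175},\frac1{1225}\big)$ in (20). The five numbers $e^{3/4}c_i(y)$ exceed

$$0.78637,\quad0.07650,\quad0.01423,\quad0.00306,\quad0.00064,$$

respectively. Hence $\kappa>0.8804\,e^{-3/4}>0.4158$, and $\gamma>0.653$.

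**Example 2.** Let $\nu_0$ be the sum of an atom of mass $0.3488$ at $1/\sqrt8$ and one half of Lebesgue measure on $(0,0.14)$. Its total mass is $0.4188$. With $e^{-L}=w^2+0.14^2$, we have

$$\int\frac{2\lambda}{\lambda^2+w^2}\,d\nu_0(\lambda)-\log\frac1w=\frac{0.3488\sqrt2-\psi(L)}{2(e^{-L}+0.1054)},\qquad\psi(L)=L(e^{-L}+0.1054).$$

Here $L\le L_0=-2\log0.14$. We have $\psi\le0$ for $L\le0$, and $\psi(L_0)<0.4916$.

The derivative $\psi'(L)=0.1054-(L-1)e^{-L}$ decreases for $L<2$ and increases for $L>2$. It is positive at $1$ and negative at $1.45$. So $\psi$ has exactly one local maximum, at some $L_1\in(1,1.45)$, and

$$\psi(L_1)=L_1^2e^{-L_1}<1.45^2e^{-1.45}<0.4932<0.3488\sqrt2 .$$

The difference displayed above is therefore positive for all $w>0$. Integrating it against $\rho^*$ gives $\kappa\le\int h_{\rho^*}\,d\nu_0\le0.4188$. Together with Example 1, this proves

$$0.653<\gamma<0.658 .$$

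**Remark 3.** The first $N$ integer moments have minimax error asymptotic to $\pi/(4N)$. They therefore match the best $n$ fractional moments when $N\sim n/(2\kappa)$, and $1.19<1/(2\kappa)<1.21$.

Example 2 also gives an explicit choice of orders, since $\nu=\nu_0/0.4188$ satisfies (23) whenever $\tau_1\ge0.4188$. Apart from the small fraction $\delta$ of consecutive integers, about one sixth of the orders are spread evenly up to about $n/3$, and the rest are packed near $0.844n$. For $\tau_1=0.4188$ and small $\delta$, the resulting error is asymptotically within one percent of the optimum. These statements concern exact moments, and we make no claim about stability under noise.
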